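\documentclass[11pt,a4paper,DIV=12]{scrartcl}
\usepackage{mathtools,amssymb,amsthm,dsfont}
\usepackage[british]{babel}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathds{P}}
\newcommand{\EE}{\mathds{E}}
\newcommand{\bone}{\mathds{1}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\GL}{\operatorname{GL}(\RR,d)}
\newcommand{\SL}{\operatorname{SL}(\RR,d)}
\newcommand{\SO}{\operatorname{SO}(\RR,d)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalar}[1]{\langle #1\rangle}

\begin{document}
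\title{Sharp small-jump conditions in the strong law for entries of matrix-valued stochastic exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic exponentials of matrix-valued L\'evy processes with finite variation and no drift, assuming Zariski density and a small moment of the big jumps. Within this class we determine exactly which integrability conditions on the norm of the small jumps guarantee the strong law of large numbers, in continuous time, for the logarithms of the entries. The law holds for all entries if $\norm{x}\log^p(1/\norm{x})$ is integrable near zero against the L\'evy measure for every $p$, and no single $p$ suffices. For almost every matrix coefficient, the sharp condition is the one with $p=1$. The counterexamples exist in every dimension $d\ge2$ and have bounded jumps. The result for all entries rests on a version of Guivarc'h's regularity theorem that holds uniformly over a time interval.
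\end{abstract}

\section{Introduction}

Fix $d\geq 2$ and an $\RR^{d\times d}$-valued L\'evy process $L=(L_t)_{t\ge0}$ with L\'evy measure $\nu_L$, such that $\Id+\Delta L_t$ is invertible for all $t$. Its \emph{stochastic exponential} $X=(X_t)_{t\geq0}$, defined by
\[
dX_t=X_{t-}\,dL_t,\qquad X_0=\Id,
\]
is the continuous-time counterpart of a product of i.i.d.\ random matrices. Under geometric and moment assumptions, Behme and Mentemeier \cite[Thms.~3.20 and 3.22]{BM} show that $t^{-1}\log\norm{yX_t}$ converges almost surely to a constant $\lambda$, and they obtain a central limit theorem for the entries. We ask when the entries, and more generally the coefficients $\skalar{yX_t,z}$, also obey the strong law of large numbers (SLLN)
\begin{equation}\label{SLLN}
\lim_{t\to\infty}\frac1t\log|\skalar{yX_t,z}|=\lambda\quad\text{a.s.}
\end{equation}

For the norm one can interpolate between integer times. This is not possible for an entry, which may be annihilated by an increment arbitrarily close to the identity. For instance, the process in \cite[Example~3.5]{BM} rotates between its jumps, so each entry vanishes at arbitrarily large times. We therefore exclude continuous motion and study L\'evy processes that are the sum of their jumps. Even then \eqref{SLLN} needs a condition on the \emph{small} jumps, and we identify the optimal one.

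\subsection*{Related works}

In discrete time, the SLLN for coefficients goes back to Furstenberg and Kesten \cite{FK} for positive matrices, and to Guivarc'h and Raugi \cite{GR} for strongly irreducible and proximal products with an exponential moment. P\'eneau \cite[Cor.~1.4]{Pen} proved it for such products under a first logarithmic moment. These results are tied to the regularity of the invariant measure near hyperplanes, which is of H\"older type under an exponential moment by a theorem of Guivarc'h \cite{Gui}. They control a coefficient at one time, and hence along a skeleton, but not its infimum over an interval. A strong law for entries is mentioned in the abstract of \cite{BM}, but the theorem on entries given there is the central limit theorem.

Bounding that infimum is a hitting problem. Its additive prototype is Kesten's theorem \cite{Kes}, see also Bretagnolle \cite{Bre}: a real L\'evy process with finite variation, no drift and infinite activity does not hit a given point. Our Theorem~\ref{thm:hit} is a quantitative analogue for hyperplanes and the stationary projective motion of $X$. We know of no earlier estimate of this kind for general L\'evy measures, and of no earlier sharp condition for \eqref{SLLN}.

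We borrow three tools. The function $N$ below is that of Pruitt \cite{Pru}. Integration by parts by adding a jump is standard on Poisson space, see Picard \cite{Pic}. Measuring smoothness scale by scale along the heat flow, and deriving it from the variance of small random perturbations, is the idea behind Kittle's notion of \emph{detail} \cite{Kit1,Kit2}.

\subsection*{Main results and structure of the paper}

Section~\ref{sec:prelim} introduces the assumptions: finite variation without drift (FV), a small moment (M), and Zariski density (Z). For $d=2$ the last one is equivalent to the irreducibility and proximality condition (i-p) of \cite{BM}, while for $d\ge3$ it is stronger. Our main result, Theorem~\ref{thm:sharp}, concerns conditions of the form
\begin{equation}\label{phi}
\int_{0<\norm{x}\le1/2}\varphi(\norm{x})\,\nu_L(dx)<\infty
\end{equation}
for an arbitrary Borel function $\varphi:(0,\frac12]\to[0,\infty)$. Among processes with (FV), (M) and (Z), condition \eqref{phi} guarantees \eqref{SLLN}
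\begin{itemize}
\item for all $y,z\neq0$ if and only if $\displaystyle\lim_{s\downarrow0}\frac{\varphi(s)}{s\log^p(1/s)}=\infty$ for every $p>0$;
\item for all $y\ne0$ and Lebesgue-almost all $z$ if and only if $\displaystyle\liminf_{s\downarrow0}\frac{\varphi(s)}{s\log(1/s)}>0$.
\end{itemize}
No density, symmetry or scaling property of $\nu_L$ is assumed. Most of the work lies in Section~\ref{sec:hit}, where Theorem~\ref{thm:hit} bounds the probability of approaching a hyperplane. In Section~\ref{sec:slln} we deduce the strong laws (Theorem~\ref{thm:positive}) and construct the matching counterexamples (Theorem~\ref{thm:negative}). In these examples the jumps are bounded and each coefficient is eventually non-zero, but the lower limit in \eqref{SLLN} is $-\infty$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors are rows, $e_1,\dots,e_d$ is the standard basis, and $\norm{\cdot}$ denotes the Euclidean norm and operator norms. We write $M(g)=\max\{\norm g,\norm{g^{-1}}\}$ and $X_{s,t}=X_s^{-1}X_t$. Constants $C,c>0$ depend only on the law of $L$ unless stated otherwise, and may change from line to line.

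The group $\GL$ acts on the unit sphere $\Sp\subset\RR^d$ by $u\cdot g=ug/\norm{ug}$. Given $Z_0\in\Sp$ independent of $X$, we put $Z_t=Z_0\cdot X_t$. We write $\PP_\mu$ for the corresponding measure if $Z_0$ is distributed according to a sub-probability measure $\mu$. For $y,z\neq0$ let $\mathbf d(y,z)$ be the sine of the angle between $y$ and $z$, and set
\[
\delta(y,z)=\frac{|\skalar{y,z}|}{\norm y\norm z},\qquad Q(\mu,r)=\sup_{z\in\Sp}\mu\{u\in\Sp:\delta(u,z)\le r\}.
\]
For $u,z\in\Sp$ with $\delta(u,z)\le Kr$, there is a unit vector orthogonal to $u$ within distance $2Kr$ of $z$. Taking an $r$-net of that cap gives
\begin{equation}\label{doubling}
Q(\mu,Kr)\le CK^dQ(\mu,r),\qquad K\ge1,\ r>0.
\end{equation}

Let $\fg$ be the Lie algebra of traceless matrices, with the Hilbert--Schmidt norm $|\cdot|$ and its inner product. For $g\in\GL$ and $x\in\fg$ put $A_gx=g^{-1}xg$. Then $A_{gg'}=A_{g'}A_g$ and $\norm{A_g^{\pm1}}\le M(g)^2$.

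\subsection{The assumptions}

Let $E$ be a standard exponential variable independent of $X$. Let $T_X$ be the support of the law of $X_E$, and $G_X$ the closed group generated by it. We use the following conditions.
\begin{itemize}
\item[(FV)] $\int(\norm x\wedge1)\,\nu_L(dx)<\infty$ and $L_t=\sum_{0<s\le t}\Delta L_s$.
\item[(M)] $\int_{M(\Id+x)>2}M(\Id+x)^\epsilon\,\nu_L(dx)<\infty$ for some $\epsilon>0$.
\item[(Z)] The Zariski closure of $\{sg:s\ne0,\ g\in G_X\}$ contains $\SL$.
\end{itemize}
Condition (M) is a reformulation of the moment condition in \cite[Lemma~3.11]{BM}. Under (FV), $X_t$ is the absolutely convergent ordered product of the matrices $\Id+\Delta L_s$, $s\le t$, which we call the \emph{jumps of $X$}. Moreover,
\[
\ell(r):=r+\int(\norm x\wedge r)\,\nu_L(dx)
\]
decreases to $0$ as $r\downarrow 0$. The next lemma collects what we need from the classical theory.

\begin{lemma}\label{lem:classical}
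Assume (FV), (M) and (Z).
\begin{enumerate}
\item[(a)] For some $\epsilon>0$, both $\EE[\sup_{t\le1}M(X_t)^\epsilon]$ and $\EE[\sup_{t\le E}M(X_t)^\epsilon]$ are finite.
\item[(b)] For each $w\in\fg\setminus\{0\}$, the set $\{A_gw:g\in T_X\}$ spans $\fg$.
\item[(c)] There is $\lambda\in\RR$ such that for all $y,u\neq0$, almost surely,
\[
\lim_{t\to\infty}t^{-1}\log\norm{yX_t}=\lambda\qquad\text{and}\qquad\limsup_{t\to\infty}t^{-1}\log\mathbf d(yX_t,uX_t)<0.
\]
\item[(d)] There are an invariant probability measure $\pi$ for $(Z_t)_{t\geq0}$ and $\beta\in(0,1]$ such that $Q(\pi,r)\le Cr^\beta$ for all $r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sup_{s\le t}M(X_s)^\epsilon\le\prod_{s\le t}M(\Id+\Delta L_s)^\epsilon$. The product has expectation $\exp(t\int(M(\Id+x)^\epsilon-1)\,\nu_L(dx))$, and the integral tends to $0$ as $\epsilon\downarrow0$. This gives (a).

The convolution square of the law of $X_E$ is $\int_0^\infty te^{-t}\,\PP(X_t\in\cdot)\,dt$, which is absolutely continuous with respect to that law. Hence $T_X$ is a semigroup. The span in (b) is therefore invariant under $A_g$ for $g\in T_X$, thus for $g\in G_X$, and by (Z) for $g\in\SL$. As $\fg$ is simple, (b) follows.

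Sample $X$ at the points of an independent unit rate Poisson process. The resulting random walk has an exponential moment by (a). By (Z) and the theorem of Goldsheid and Margulis \cite{GM}, it is strongly irreducible and proximal. For such a walk every fixed non-zero vector grows a.s.\ at the top Lyapunov exponent, this exponent is simple, and the stationary measure on the projective space is unique, see \cite[Ch.~III]{BL}. By \cite{Gui}, see also \cite[Thm.~14.1]{BQ}, the integrals of $\delta(\cdot,z)^{-\beta}$ with respect to this measure are bounded uniformly in $z$ for some $\beta>0$.

This proves (c) along the Poisson times, and (a) together with the Borel--Cantelli lemma fills the gaps between them. The transition operators of $X_t$ and $X_E$ commute, so by uniqueness the stationary measure is invariant for every $X_t$. Its symmetric lift to $\Sp$ satisfies (d).
\end{proof}

\subsection{The small jumps}\label{sec:small}

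From here to the end of Section~\ref{sec:hit} we assume (FV), (M) and (Z). Since only directions matter, we replace $X_t$ in this part by $|\det X_t|^{-1/d}X_t$ and keep the name $X$. This replaces each jump $g$ by $|\det g|^{-1/d}g$. It changes neither $Z$ nor $A_{X_t}$, and Lemma~\ref{lem:classical}(a) remains true after halving $\epsilon$. The function $\ell$ keeps its original meaning.

Let $\nu$ be the intensity measure of the normalised jumps different from $\Id$. The exponential map is a bijection from $\{x\in\fg:|x|\le\frac12\}$ onto a neighbourhood $\cO$ of $\Id$ in $\SL$. Let $\nu_0$ be the image of $\nu|_\cO$ under its inverse. For $0<a\le\frac12$ define
\begin{gather*}
\Lambda(a)=1+\nu(\cO^c)+\nu_0\{|x|>a\},\qquad V(a)=\frac1{a^2}\int_{|x|\le a}|x|^2\,\nu_0(dx),\qquad b(a)=\int_{|x|\le a}x\,\nu_0(dx),\\
N(a)=\Lambda(a)+V(a)+\frac{|b(a)|}a,\qquad S(a)=\max\Big\{\sqrt{V(a)},\ \frac{|b(a)|}{a\sqrt{\Lambda(a)}}\Big\}.
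\end{gather*}
Roughly speaking, $X$ makes $N(a)$ moves of size $a$ per unit time. We shall see that the jumps of size at most $a$ smooth the measure $\pi$ between the scales $a$ and $aS(a)$.

\begin{lemma}\label{lem:scales}
For $0<a'\le a\le\frac12$ the following hold.
\begin{enumerate}
\item[(a)] $aN(a)\le C\ell(a)$. In particular $N(a)\le C/a$.
\item[(b)] $\Lambda(a/2)\le\Lambda(a)+4V(a)$.
\item[(c)] $a'S(a')\le2aS(a)$.
\item[(d)] $\PP\big(\sup_{t\le c/N(a)}\norm{X_t-\Id}\le a\big)\ge\frac12$ for a constant $c\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $aN(a)\le Ca+2\int(|x|\wedge a)\,\nu_0(dx)$. For small $\norm{x}$, the normalisation of $\Id+x$ lies in $\cO$ and has a logarithm of norm at most $C\norm x$. The other jumps have finite intensity, so (a) follows. Part (b) is immediate. For (c), note that $a'\sqrt{V(a')}\le a\sqrt{V(a)}$ and $\Lambda(a')\ge\Lambda(a)$, and that by the Cauchy--Schwarz inequality
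\[
|b(a')|\le|b(a)|+a\sqrt{V(a)\Lambda(a')}.
\]

For (d), let $X'$ retain only the jumps $e^x$ with $|x|\le a$. Then $X=X'$ on $[0,t]$ outside an event of probability at most $tN(a)$. Moreover $dX'=X'_-\,dL'$, where $L'$ is the sum of the corresponding matrices $e^x-\Id$. The mean of $L'_1$ has norm at most $|b(a)|+a^2V(a)\le aN(a)$, and its total variance is at most $Ca^2V(a)$. Let $\sigma=\inf\{t:\norm{X'_t-\Id}>a\}$. Since $\norm{X'_{s-}}\le2$ for $s\le\sigma$, It\^o's isometry gives
\[
a^2\,\PP(\sigma\le t)\le\EE\norm{X'_{t\wedge\sigma}-\Id}^2\le Ca^2\big(t^2N(a)^2+tN(a)\big).
\]
Now take $t=c/N(a)$ with $c$ small.
\end{proof}

\section{The distance to a hyperplane}\label{sec:hit}

The aim of this section is an upper bound for the non-decreasing function
\[
h(r):=\sup_{z\in\Sp}\PP_\pi\Big(\inf_{0\le t\le1}\delta(Z_t,z)<r\Big).
\]
Counting moves suggests the bound $N(r)Q(\pi,r)$. This is not enough, because $N(r)$ can be almost $1/r$ while $\beta$ can be tiny. We will show that many small jumps also make $\pi$ more regular, after a set of small measure has been removed.

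\subsection{An occupation time bound}

\begin{lemma}\label{lem:occ}
Let $\mu$ be a sub-probability measure on $\Sp$, and let $z\in\Sp$, $0<r\le\frac12$ and $K\in[1,\infty]$. Then
\begin{equation}\label{occ}
\PP_\mu\Big(\inf_{t\le1}\delta(Z_t,z)<r,\ \sup_{t\le1}M(X_t)\le K\Big)\le CN(r)\int_0^2\PP_\mu\big(\delta(Z_t,z)\le4r,\ M(X_t)\le2K\big)\,dt
\end{equation}
and
\begin{equation}\label{occ2}
\PP_\mu\Big(\inf_{t\le1}\delta(Z_t,z)<r\Big)\le C\big(N(r)Q(\mu,r)\big)^c.
\end{equation}
In particular, for every measure $\mu\le\pi$,
\begin{equation}\label{occ3}
h(r)\le1-\mu(\Sp)+C\big(N(r)Q(\mu,r)\big)^c.
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma=\inf\{t:\delta(Z_t,z)<r\}$. On the event on the left of \eqref{occ} we have $\sigma\le1$, $\delta(Z_\sigma,z)\le r$ and $M(X_\sigma)\le K$. By the strong Markov property and Lemma~\ref{lem:scales}(d), with conditional probability at least $\frac12$ given the past up to $\sigma$, we have $\norm{X_{\sigma,t}-\Id}\le r$ for $\sigma\le t\le\sigma+c/N(r)$. At these times $\delta(Z_t,z)\le4r$ and $M(X_t)\le2K$. This proves \eqref{occ}.

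Since $\delta(u\cdot g,z)\ge\delta(u,zg^T)/M(g)^2$, the integrand in \eqref{occ} is at most $Q(\mu,16K^2r)$. By \eqref{doubling} and Lemma~\ref{lem:classical}(a), the left side of \eqref{occ2} is therefore at most $CK^{-\epsilon}+CK^{2d}N(r)Q(\mu,r)$. Optimising over $K$ gives \eqref{occ2}.
\end{proof}

\subsection{Smoothness of the invariant measure at a given scale}

For $x\in\fg$ and smooth $\psi:\Sp\to\RR$ put $\partial_x\psi(u)=\frac{d}{d\theta}\psi(u\cdot e^{\theta x})|_{\theta=0}$, which is linear in $x$. Let $\cC_\rho$ be the set of smooth $\psi$ such that
\[
\norm\psi_\infty\le1,\qquad\norm{\partial_x\psi}_\infty\le|x|/\rho,\qquad\norm{\partial_x^2\psi}_\infty\le|x|^2/\rho^2\qquad\text{for all }x\in\fg.
\]
We measure the roughness of $\pi$ at scale $\rho$ by
\[
\omega(\rho):=\sup\big\{\rho\,|\pi(\partial_x\psi)|:\ \psi\in\cC_\rho,\ |x|=1\big\}\le1.
\]
The first step is that a short time interval produces smoothness in one direction.

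\begin{lemma}\label{lem:one}
Let $a,\kappa\in(0,\frac12]$ and $a/\kappa\le\rho\le\kappa^4aS(a)$. Let $Y=X_\tau$, where $\tau$ is uniform on $[\kappa,2\kappa]$ and independent of $X$. Then $\PP(\norm{A_Y-\id}>\sqrt\kappa)\le C\sqrt\kappa$, and there is $w\in\fg$ with $|w|=1$ such that
\[
\rho\,\big|\EE[\partial_w\psi(u\cdot Y)]\big|\le C\kappa\qquad\text{for all }u\in\Sp,\ \psi\in\cC_\rho.
\]
\end{lemma}

\begin{proof}
Let $X^\circ$ retain only the jumps in $\cO$. Since $\PP(X_\tau\ne X_\tau^\circ)\le C\kappa$, it suffices to prove both assertions for $X^\circ_\tau$. The process $X^\circ$ is a function of a Poisson process of points $(s,x)$ with intensity $ds\,\nu_0(dx)$. We have $\norm{A_{X_t^\circ}-\id}\le\exp(2\sum|x|)-1$, where the sum runs over the points with $s\le t$. Hence
\begin{equation}\label{Amoments}
\EE\norm{A_{X_t^\circ}-\id}\le Ct,\qquad\EE\norm{A_{X_t^\circ}}^2\le C,\qquad t\le1.
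\end{equation}
The first assertion follows from Markov's inequality.

Fix $u$ and $\psi$. For $0<s<t\le1$ set
\[
F_t=\psi(u\cdot X_t^\circ),\qquad D_{s,x}F_t=\psi(u\cdot X_s^\circ e^xX_{s,t}^\circ)-F_t.
\]
For $f\in L^1(\nu_0)\cap L^2(\nu_0)$, Mecke's formula \cite[Thm.~4.1]{LP} identifies the double integral below as the covariance of $F_t$ with the sum of $f(x)$ over the points with $s\le t$. As $|F_t|\le1$, we get
\begin{equation}\label{mecke}
\Big|\frac1t\int_0^t\!\!\int f(x)\,\EE[D_{s,x}F_t]\,\nu_0(dx)\,ds\Big|\le\Big(\frac1t\int f^2\,d\nu_0\Big)^{1/2}.
\end{equation}
With $A=A_{X^\circ_{s,t}}$ we have $X_s^\circ e^xX_{s,t}^\circ=X_t^\circ e^{Ax}$. By Taylor's formula, $D_{s,x}F_t$ differs from $\partial_{Ax}\psi(u\cdot X_t^\circ)$ by at most $\norm A^2|x|^2/\rho^2$. Let $f$ be bounded and $v=\int f(x)x\,\nu_0(dx)$. We first integrate in $x$ and then replace $Av$ by $v$. By \eqref{Amoments} this yields
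\begin{equation}\label{taylor}
\Big|\int f(x)\,\EE[D_{s,x}F_t]\,\nu_0(dx)-\EE[\partial_v\psi(u\cdot X_t^\circ)]\Big|\le C\Big(\frac{t|v|}\rho+\frac1{\rho^2}\int|f(x)||x|^2\,\nu_0(dx)\Big).
\end{equation}

\emph{Case 1: $a^2V(a)\ge\kappa^{-3}\rho^2$.} Let $w$ be a unit eigenvector for the largest eigenvalue $\sigma^2$ of the operator $v\mapsto\int_{|x|\le a}\skalar{v,x}x\,\nu_0(dx)$ on $\fg$. Its trace is $a^2V(a)$, so $\sigma^2\ge a^2V(a)/d^2$. For $f(x)=\skalar{w,x}\bone_{\{|x|\le a\}}$ we have
\[
v=\sigma^2w,\qquad\int f^2\,d\nu_0=\sigma^2,\qquad\int|f(x)||x|^2\,\nu_0(dx)\le d^2a\sigma^2.
\]
Thus \eqref{mecke} and \eqref{taylor} give, for $t\in[\kappa,2\kappa]$,
\[
\rho\,\big|\EE[\partial_w\psi(u\cdot X_t^\circ)]\big|\le\frac{\rho}{\sigma\sqrt t}+C\Big(t+\frac a\rho\Big)\le C\kappa.
\]

\emph{Case 2: $a^2V(a)<\kappa^{-3}\rho^2$.} Then $V(a)<\kappa^5S(a)^2$, so the second term attains the maximum in $S(a)$. Writing $b=b(a)$, we obtain
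\begin{equation}\label{bigdrift}
|b|=aS(a)\sqrt{\Lambda(a)}\ge\kappa^{-4}\rho\sqrt{\Lambda(a)}.
\end{equation}
The transition semigroup $(P_t)$ of $u\cdot X_t^\circ$ preserves $C^1(\Sp)$. On this space its generator is $\mathcal A\chi(u)=\int(\chi(u\cdot e^x)-\chi(u))\,\nu_0(dx)$. Hence, for every $s\in(0,t)$,
\[
\int\EE[D_{s,x}F_t]\,\nu_0(dx)=P_s\mathcal AP_{t-s}\psi(u)=\frac d{dt}\EE[F_t].
\]
Average over $s$, and apply \eqref{mecke} to $\bone_{\{|x|>a\}}$ and \eqref{taylor} to $\bone_{\{|x|\le a\}}$. This gives
\[
\Big|\EE[\partial_b\psi(u\cdot X_t^\circ)]-\frac d{dt}\EE[F_t]\Big|\le\sqrt{\Lambda(a)/t}+C\Big(\frac{t|b|}\rho+\kappa^{-3}\Big).
\]
The average of the derivative over $t\in[\kappa,2\kappa]$ has modulus at most $2/\kappa$. Therefore, by \eqref{bigdrift},
\[
\big|\EE[\partial_b\psi(u\cdot X_\tau^\circ)]\big|\le C\Big(\kappa^{-3}\sqrt{\Lambda(a)}+\frac{\kappa|b|}\rho\Big)\le\frac{C\kappa|b|}\rho,
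\]
and we may take $w=b/|b|$.
\end{proof}

Zariski density spreads this smoothness to all directions.

\begin{proposition}\label{prop:smooth}
If $a,\kappa\in(0,\frac12]$ and $a/\kappa\le\rho\le\kappa^4aS(a)$, then $\omega(\rho)\le C\kappa^c$.
\end{proposition}

\begin{proof}
Let $m=\dim\fg$ and let $G_1,G_2,\dots$ be independent copies of $X_E$. We claim that there are $p_0\in(0,1)$ and $K_0<\infty$ such that, for every unit vector $w\in\fg$, the following holds with probability at least $p_0$:
\begin{equation}\label{block}
\text{each $x\in\fg$ can be written as }\sum_{j=1}^m\theta_jA_{G_j\cdots G_m}w\ \text{ with }\sum_{j=1}^m|\theta_j|\le K_0|x|.
\end{equation}
Indeed, by Lemma~\ref{lem:classical}(b) we can successively choose $g_m,\dots,g_1\in T_X$ such that the vectors $A_{g_j\cdots g_m}w$ are linearly independent. They remain a basis, with uniformly bounded coordinate functionals, in a neighbourhood of $(w,g_1,\dots,g_m)$. The claim follows by compactness of the unit sphere of $\fg$.

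Take $Y$ and $w$ from Lemma~\ref{lem:one}. For a small constant $\alpha>0$ put
\[
n=m\lceil\alpha\log(1/\kappa)\rceil,\qquad\Pi=\prod_{i=1}^nM(G_i)^2,\qquad R_j=G_j\cdots G_n.
\]
By Markov's inequality, $\PP(\Pi>\kappa^{-1/8})\le\kappa^{\epsilon/16}\,\EE[M(X_E)^\epsilon]^n$. We fix $\alpha$ so small that this is at most $C\kappa^{\epsilon/32}$. Split $G_1,\dots,G_n$ into consecutive blocks of length $m$. Let $\mathcal G$ be the event that $\Pi\le\kappa^{-1/8}$ and that at least one block has the property \eqref{block}. Then
\[
\PP(\mathcal G^c)\le C\kappa^{\epsilon/32}+(1-p_0)^{n/m}\le C\kappa^c.
\]
Fix $x\in\fg$ with $|x|=1$ and $\psi\in\cC_\rho$. On $\mathcal G$, let the first such block end with $G_k$, and apply \eqref{block} to $A_{R_{k+1}}^{-1}x$, where $R_{n+1}=\Id$. We obtain
\begin{equation}\label{expand}
x=\sum_{j=1}^n\theta_jA_{R_j}w,\qquad\sum_{j=1}^n|\theta_j|\le K_0\Pi,
\end{equation}
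with coefficients that depend only on $G_1,\dots,G_n$.

Let $Y_1,\dots,Y_n$ be copies of $Y$ and let $U$ have law $\pi$, all independent of each other and of the $G_i$. By invariance,
\[
W:=U\cdot Y_1G_1Y_2G_2\cdots Y_nG_n
\]
has law $\pi$. Condition on $G_1,\dots,G_n$, write $\EE'$ for the conditional expectation, and fix $j$. Put $\tilde R_j=G_jY_{j+1}G_{j+1}\cdots Y_nG_n$. Let $\Omega_j$ be the event that $\norm{A_{Y_i}-\id}\le\sqrt\kappa$ for $j<i\le n$. Its complement has probability at most $Cn\sqrt\kappa$. As $n\sqrt\kappa$ is bounded, on $\Omega_j$ we have
\[
\norm{A_{\tilde R_j}-A_{R_j}}\le\Pi\big((1+\sqrt\kappa)^n-1\big)\le C\Pi n\sqrt\kappa,\qquad\norm{A_{\tilde R_j}}\le C\Pi.
\]
The function $\tilde\psi(u)=\psi(u\cdot\tilde R_j)$ satisfies $\partial_v\tilde\psi(u)=(\partial_{A_{\tilde R_j}v}\psi)(u\cdot\tilde R_j)$ for all $v\in\fg$. In particular $\tilde\psi/(C\Pi)^2\in\cC_\rho$ on $\Omega_j$. Neither $\tilde\psi$ nor $\Omega_j$ depends on $Y_j$. Integrating over $Y_j$ first and using Lemma~\ref{lem:one}, we get
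\[
\rho\,\big|\EE'[\bone_{\Omega_j}\partial_{A_{\tilde R_j}w}\psi(W)]\big|\le C\Pi^2\kappa.
\]
Replacing $\tilde R_j$ by $R_j$ and then removing the indicator costs at most $C\Pi n\sqrt\kappa$. Summing over $j$ by means of \eqref{expand}, we find that on $\mathcal G$
\[
\rho\,|\EE'[\partial_x\psi(W)]|\le C\Pi^3n\sqrt\kappa\le Cn\kappa^{1/8}.
\]
On $\mathcal G^c$ the left side is at most $1$. Taking expectations finishes the proof.
\end{proof}

Over a range of scales on which $\omega$ is small, most of $\pi$ behaves like Lebesgue measure near hyperplanes. We state this in a form that can be applied to several ranges in turn.

\begin{lemma}\label{lem:trim}
Let $0<\rho_1\le\rho_2\le1$ and let $\mu\le\pi$ be a measure. Then there is a measure $\mu'\le\pi$ with
\[
1-\mu'(\Sp)\le2\big(1-\mu(\Sp)\big)+C\int_{\rho_1}^{\rho_2}\omega(\rho)\,\frac{d\rho}\rho,\qquad Q(\mu',\rho_1)\le C\,\frac{\rho_1}{\rho_2}\,Q(\mu,\rho_2).
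\]
\end{lemma}

\begin{proof}
The Laplacian of $\Sp$ is $\sum_{i<j}\partial_{x_{ij}}^2$, where $x_{ij}=e_i^Te_j-e_j^Te_i\in\fg$. Let $(H_t)$ be the semigroup it generates. We use two standard facts, valid for $t\le1$. The kernel of $H_t$ is at most $Ct^{-(d-1)/2}e^{-c\norm{u-v}^2/t}$, and the derivatives of $H_tf$ of order $k\le3$ are bounded by $Ct^{-k/2}\norm f_\infty$.

If $\norm f_\infty\le1$, then $c\sqrt t\,\partial_{x_{ij}}H_tf\in\cC_{\sqrt t}$, and so $|\frac d{dt}\pi(H_tf)|\le C\omega(\sqrt t)/t$. Writing $H^{(i)}=H_{\rho_i^2}$, we conclude that the total variation norm satisfies
\[
\norm{\pi H^{(1)}-\pi H^{(2)}}_{\mathrm{TV}}\le\eta:=C\int_{\rho_1}^{\rho_2}\omega(\rho)\,\frac{d\rho}\rho.
\]
Let $\zeta$ be the minimum of the measures $\pi H^{(1)}$ and $\mu H^{(2)}$. Then $1-\zeta(\Sp)\le\eta+1-\mu(\Sp)$. Let $f:\Sp\to[0,1]$ be the density of $\zeta$ with respect to $\pi H^{(1)}$, and let $\mu'$ be the restriction of $\pi$ to $\{H^{(1)}f\ge\frac12\}$. Markov's inequality gives
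\[
1-\mu'(\Sp)\le2\pi(1-H^{(1)}f)=2(1-\zeta(\Sp)),
\]
which is the first claim.

Fix $z\in\Sp$ and put $B=\{\delta(\cdot,z)\le C_0\rho_1\}$. For a sufficiently large constant $C_0$, the kernel bound gives $H^{(1)}\bone_B(u)\ge\frac34$ whenever $\delta(u,z)\le\rho_1$. If also $H^{(1)}f(u)\ge\frac12$, then $H^{(1)}(f\bone_B)(u)\ge\frac14$. Thus
\[
\mu'\{\delta(\cdot,z)\le\rho_1\}\le4\zeta(B)\le4\mu(H^{(2)}\bone_B).
\]
The kernel bound also gives $H^{(2)}\bone_B(u)\le C(\rho_1/\rho_2)\exp(-c\,\delta(u,z)^2/\rho_2^2)$. So the right side is at most $C(\rho_1/\rho_2)\sum_{k\ge0}e^{-ck^2}Q(\mu,(k+1)\rho_2)$, and \eqref{doubling} yields the second claim.
\end{proof}

\subsection{The hitting estimate}

Set $\gamma=\beta^2/100$. If $S$ is large at all scales, the preceding results apply directly. The next proposition shows that a single scale at which $S$ is small is just as useful. If the jumps above this scale have a large rate $n$, we find one smoothing range above it and one below it. Each gains a factor of almost $\sqrt n$. Together they pay for the number of moves, and Guivarc'h's theorem supplies the net gain.

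\begin{proposition}\label{prop:gap}
If $0<a\le\frac12$ and $S(a)<a^{-5\gamma}$, then $h(a^{2/\beta})\le Ca^c$.
\end{proposition}

\begin{proof}
We may assume that $a$ is small. Put $\kappa=a^\gamma$ and $n=\Lambda(a)\le C/a$. By \eqref{occ3}, it suffices to find $a'\in[a^{2/\beta},a]$ and $\mu\le\pi$ such that $1-\mu(\Sp)$ and $N(a')Q(\mu,a')$ are both at most $Ca^c$.

The hypothesis $S(a)<\kappa^{-5}$ implies $N(a)\le3\kappa^{-10}n$. If $n\le a^{-\beta/2}$, then $N(a)Q(\pi,a)\le Ca^{\beta/2-10\gamma}$, and we take $a'=a$ and $\mu=\pi$. Assume from now on that
\begin{equation}\label{nlarge}
n>a^{-\beta/2}\ge\kappa^{-12}.
\end{equation}

\emph{A scale below $a$.} We have $S(a)^2<n$. Let $a'$ be the smallest number of the form $2^{-j}a\ge a^{2/\beta}$, $j\geq0$, such that $S^2<n$ at all the points $a,a/2,\dots,a'$. At these points $V<n$, so Lemma~\ref{lem:scales}(b) gives $\Lambda(a')\le Cn\log(1/a)$. Since also $|b(a')|/a'\le\sqrt{n\Lambda(a')}$, we obtain
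\begin{equation}\label{Nbound}
N(a')\le Cn\log(1/a).
\end{equation}
If $a'<2a^{2/\beta}$, then $N(a')Q(\pi,a')\le Ca\log(1/a)$, and again $\mu=\pi$ works. Otherwise $a_2:=a'/2$ satisfies $S(a_2)\ge\sqrt n$, and Lemma~\ref{lem:scales}(c) gives
\begin{equation}\label{a2}
a_2\sqrt n\le2aS(a)\le2\kappa^{-5}a.
\end{equation}

\emph{A scale above $a$.} For small $a$, \eqref{nlarge} implies $\nu_0\{|x|>a\}\ge n/2$. At most $\log_2(1/a)$ dyadic intervals $(2^{-i-1},2^{-i}]$ meet $(a,\frac12]$. Hence there is $a_1=2^{-i}\in(a,\frac12]$ with
\[
V(a_1)\ge\frac14\,\nu_0\{a_1/2<|x|\le a_1\}\ge\frac n{8\log_2(1/a)}\ge\kappa^2n.
\]
It follows that $S(a_1)\ge\kappa\sqrt n$. Moreover $a_1\le C/(\kappa^2n)$ by Lemma~\ref{lem:scales}(a).

\emph{Combining the scales.} Consider the intervals $J_i=[a_i/\kappa,\ \kappa^5a_i\sqrt n]$, $i=1,2$. For both, the ratio of the endpoints is $\kappa^6\sqrt n\ge1$, and on both $\omega\le C\kappa^c$ by Proposition~\ref{prop:smooth}. By \eqref{a2} and the bound on $a_1$, for small $a$ we have
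\[
a'\le\min J_2,\qquad\max J_2\le2a\le\min J_1,\qquad\max J_1\le n^{-1/2}.
\]
Apply Lemma~\ref{lem:trim} to $\pi$ on $J_1$, and then to the resulting measure on $J_2$. Since $Q$ is non-decreasing in its second argument, we get $\mu\le\pi$ with
\[
1-\mu(\Sp)\le C\kappa^c\log(1/a),\qquad Q(\mu,a')\le\frac{C\,Q(\pi,n^{-1/2})}{(\kappa^6\sqrt n)^2}\le C\kappa^{-12}n^{-1-\beta/2}.
\]
By \eqref{nlarge} and \eqref{Nbound}, $N(a')Q(\mu,a')\le Ca^{\beta^2/4-12\gamma}\log(1/a)$. The exponent is positive, so the proof is complete.
\end{proof}

\begin{theorem}\label{thm:hit}
Let $L$ satisfy (FV), (M) and (Z), and let $\pi$ and $\beta$ be as in Lemma~\ref{lem:classical}. There are $C,c>0$ such that for all $z\neq0$ and $0<r\le1$,
\[
\PP_\pi\Big(\inf_{0\le t\le1}\delta(Z_t,z)<r\Big)\le C\,\ell(r^{\beta/4})^c.
\]
In particular, the stationary process $Z$ almost surely never meets a given hyperplane.
\end{theorem}

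\begin{proof}
We may assume that $r$ is small. Put $r_1=r^{\beta/2}$, $\rho_1=r_1^{1-\gamma}$ and $\eta=\ell(\rho_1)$. Then $r_1\le\eta\le\ell(r^{\beta/4})$, so $\eta$ is small, and it suffices to prove $h(r)\le C\eta^c$.

If $S(a)<a^{-5\gamma}$ for some $a\in[r_1,\sqrt\eta]$, then $h(r)\le h(a^{2/\beta})\le C\eta^{c/2}$ by Proposition~\ref{prop:gap}.

Otherwise Proposition~\ref{prop:smooth} applies to every $a\in[r_1,\sqrt\eta]$, with $\kappa=a^\gamma$ and $\rho=a^{1-\gamma}$. Thus $\omega(\rho)\le C\rho^c$ on $[\rho_1,\rho_2]$, where $\rho_2=\eta^{(1-\gamma)/2}$. Lemmas~\ref{lem:trim} and~\ref{lem:scales}(a) yield $\mu\le\pi$ with
\[
1-\mu(\Sp)\le C\eta^c,\qquad N(\rho_1)Q(\mu,\rho_1)\le\frac{C\rho_1N(\rho_1)}{\rho_2}\le C\sqrt\eta.
\]
Hence $h(r)\le h(\rho_1)\le C\eta^c$ by \eqref{occ3}. The last assertion follows on letting $r\downarrow0$ and using stationarity.
\end{proof}

\section{The strong law of large numbers for the entries}\label{sec:slln}

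We return to the original, unnormalised process $X$.

\subsection{Sufficient conditions}

For $p>0$ write
\[
I_p=\int_{0<\norm x\le1/2}\norm x\log^p(1/\norm x)\,\nu_L(dx).
\]

\begin{theorem}\label{thm:positive}
Let $L$ satisfy (FV), (M) and (Z), and let $y\ne0$.
\begin{enumerate}
\item If $I_p<\infty$ for all $p>0$, then \eqref{SLLN} holds for every $z\ne0$. More precisely, for every $\varepsilon>0$,
\[
\log|\skalar{yX_t,z}|=\log\norm{yX_t}+o(t^\varepsilon)\quad\text{a.s.},\qquad t\to\infty.
\]
\item If $I_1<\infty$, then \eqref{SLLN} holds for Lebesgue-almost every $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y,z\in\Sp$. Then $\log|\skalar{yX_t,z}|=\log\norm{yX_t}+\log\delta(yX_t,z)$. In view of Lemma~\ref{lem:classical}(c), we only need a lower bound for the last term.

For 1., splitting the integral in $\ell(r)$ at $\norm x=\sqrt r$ gives, for small $r$,
\[
\ell(r)\le C\sqrt r+2^pI_p\log^{-p}(1/r).
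\]
By Theorem~\ref{thm:hit}, $h(r)$ therefore decays faster than any negative power of $\log(1/r)$. So $\sum_nh(\exp(-n^\varepsilon))<\infty$ for every $\varepsilon\in(0,1)$. If $Z_0$ has law $\pi$, stationarity and the Borel--Cantelli lemma show that a.s.\ $\delta(Z_t,z)\ge\exp(-t^\varepsilon)$ for all large $t$. Furthermore,
\[
|\delta(yX_t,z)-\delta(Z_t,z)|\le2\,\mathbf d(yX_t,Z_0X_t),
\]
and the right side decays exponentially by Lemma~\ref{lem:classical}(c). Hence eventually $\delta(yX_t,z)\ge\frac12\exp(-t^\varepsilon)$. As $\varepsilon$ is arbitrary, the claim follows.

For 2., apply \eqref{occ} with $K=\infty$ to the law of $y\cdot X_n$, and integrate in $z$ with respect to the uniform distribution on $\Sp$. This gives
\[
\int_\Sp\PP\Big(\inf_{n\le t\le n+1}\delta(yX_t,z)<r\Big)\,dz\le CrN(r)\le C\ell(r).
\]
For $0<s\le1$ we have $\sum_{n\ge1}(s\wedge e^{-\varepsilon n})\le C_\varepsilon\,s(1+\log(1/s))$. Hence $I_1<\infty$ implies $\sum_n\ell(e^{-\varepsilon n})<\infty$ for every $\varepsilon>0$. By Fubini's theorem and the Borel--Cantelli lemma, for almost every $z$ we have $\log\delta(yX_t,z)=o(t)$ a.s.
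\end{proof}

\begin{remark}
If $\int_{\norm x\le1}\norm x^\alpha\,\nu_L(dx)<\infty$ for some $\alpha<1$, then Theorem~\ref{thm:hit} gives $h(r)\le Cr^c$. The same proof then improves the error term in 1.\ to $O(\log t)$.
\end{remark}

\subsection{Counterexamples}

The small jumps in our examples are shears with very rapidly decreasing sizes $r_k$. Those of size $r_k$ act like a slow drift, which sweeps a short interval at resolution $r_k$. This already gives the lower bound for typical coefficients. To make one entry exceptional, we add big jumps that steer the process into the swept interval with much higher probability.

\begin{theorem}\label{thm:negative}
Let $d\ge2$ and let $\varphi:(0,\frac12]\to[0,\infty)$ be Borel. In each of the two cases below there is a L\'evy process $L$ satisfying (FV), (Z), \eqref{phi} and $M(\Id+\Delta L_t)\le2$ for all $t$, hence also (M), with the stated property.
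\begin{enumerate}
\item If $\liminf_{s\downarrow0}\varphi(s)/(s\log^p(1/s))<\infty$ for some $p>0$, and $m\ge1$ is given, then for all $y\ne0$
\[
\liminf_{t\to\infty}t^{-m}\log|\skalar{yX_t,e_2}|=-\infty\quad\text{a.s.}
\]
\item If $\liminf_{s\downarrow0}\varphi(s)/(s\log(1/s))=0$, then for all $y\neq0$ and all $z$ with $z_2\neq0$
\[
\liminf_{t\to\infty}t^{-1}\log|\skalar{yX_t,z}|=-\infty\quad\text{a.s.}
\]
\end{enumerate}
In both cases there is a finite stopping time $\tau_1$ such that, for all $y,z\ne0$, almost surely $|\skalar{yX_t,z}|$ is bounded away from zero on every compact subset of $[\tau_1,\infty)$.
\end{theorem}

\begin{proof}
\emph{The process.} Define matrices $g_1$ and $g_2$ by
\[
yg_1=(y_1,2y_2,y_3,\dots,y_d),\qquad yg_2=(y_2,-y_1,y_3,\dots,y_d).
\]
Let $X$ be the ordered product of the following jumps, which arrive according to independent Poisson processes:
\begin{itemize}
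\item \emph{resets} $2O$ at rate $1$, where $O$ is Haar distributed on $\SO$;
\item $g_1$ at rate $R\geq1$, and $g_2$ at rate $1$;
\item \emph{shears} $\Id+r_ke_1^Te_2$ at rate $n_k$, for $k\in\NN$.
\end{itemize}
Here $\frac12>r_1>r_2>\dots\downarrow0$. With numbers $u_k\in(0,1]$ still to be chosen, we put
\[
T_k=\log(1/r_k),\qquad R_k=R+2+\sum_{j<k}n_j,\qquad n_k=2R_ku_k/r_k.
\]
We will arrange that
\begin{equation}\label{choice}
u_k\ge4r_k,\qquad n_kr_k\le2^{-k},\qquad n_k\varphi(r_k)\le2^{-k}.
\end{equation}
Then (FV) holds. So does \eqref{phi}, because all jumps other than the shears have distance at least $1$ from $\Id$. Every jump $g$ satisfies $M(g)\le2$.

Each of the listed matrices belongs to $T_X$. Indeed, with positive probability one jump close to it occurs before time $E$, while the remaining jumps of $L$ have arbitrarily small total norm. So the Lie algebra of the Zariski closure in (Z) contains the antisymmetric matrices and $e_1^Te_2$, and hence a non-zero traceless symmetric matrix. As $\SO$ acts irreducibly on the traceless symmetric matrices, this Lie algebra contains $\fg$. Thus (Z) holds.

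\emph{Regeneration.} Fix $y,z\in\Sp$, and let $\tau_1<\tau_2<\dots$ be the reset times. The direction $y\cdot X_{\tau_i}$ is uniform on $\Sp$. It is independent of the path before $\tau_i$ and of the later increments. Hence the \emph{cycles} $(y\cdot X_{\tau_i+t})_{0\le t<\tau_{i+1}-\tau_i}$ are i.i.d.

For uniform $\mu$, the right side of \eqref{occ2} is at most $C\ell(r)^c$, which tends to $0$ as $r\downarrow0$. So $\inf_{t\le1}\delta(u\cdot X_t,z)>0$ a.s.\ for almost every $u\in\Sp$. Each $y\cdot X_{\tau_1+n}$, $n\geq0$, has an absolutely continuous law, and the last assertion of the theorem follows.

Let $q(r)$ be the probability that $\delta(\cdot,z)\le r$ at some time during a cycle. We claim that for $m\geq1$
\begin{equation}\label{criterion}
T_k^{1/m}q(r_k)\to\infty\quad\text{implies}\quad\liminf_{t\to\infty}t^{-m}\log|\skalar{yX_t,z}|=-\infty\quad\text{a.s.}
\end{equation}
Indeed, for any $K\in\NN$ and all $k$,
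\[
\sum_{i\ge1}q(e^{-Ki^m})\ge\lfloor(T_k/K)^{1/m}\rfloor\,q(r_k),
\]
so the series diverges. By the second Borel--Cantelli lemma, for infinitely many $i$ the $i$-th cycle reaches $\delta(\cdot,z)\le e^{-Ki^m}$. Since $\tau_i/i\to1$ and $\log\norm{yX_t}=O(t)$ a.s., and $K$ is arbitrary, \eqref{criterion} follows.

\emph{Crossing the hyperplane.} Assume $z_2>0$, replacing $z$ by $-z$ if necessary, and put
\[
\xi_t=\frac{\skalar{yX_t,z}}{\skalar{yX_t,e_1}}.
\]
Then $\delta(yX_t,z)\le|\xi_t|$, and a shear of index $j$ adds $z_2r_j$ to $\xi$. Suppose that $\xi\in[-z_2u_k,0)$ at some stopping time, and consider the next $1/R_k$ units of time. With probability $e^{-1}$, only shears of index at least $k$ occur. Independently of this, the number of shears of index $k$ is Poisson with mean $2u_k/r_k\ge8$. By Chebyshev's inequality, it is at least $u_k/r_k$ with probability at least $\frac12$. If both events occur, then $\xi$ passes zero with overshoot at most $r_k$, before the cycle ends. By the strong Markov property,
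\begin{equation}\label{cross}
q(r_k)\ge\frac1{2e}\,\PP\big(\xi_\sigma\in[-z_2u_k,0),\ \sigma<\tau_2\big)\qquad\text{for every stopping time }\sigma\ge\tau_1.
\end{equation}

\emph{Proof of 1.} Let $z=e_2$ and $u_k=T_k^{-p-1}$. Choose $R$ so large that $\alpha:=\log_2(1+2/R)$ satisfies $\alpha(p+1)<1/m$. We have
\[
n_kr_k=\frac{2R_k}{T_k^{p+1}},\qquad n_k\varphi(r_k)=\frac{2R_k}{T_k}\cdot\frac{\varphi(r_k)}{r_kT_k^p},
\]
and $R_k$ depends only on the earlier choices. By the hypothesis on $\varphi$, we can therefore choose the $r_k$ inductively so that \eqref{choice} holds.

Now $\xi$ is the ratio of the second coordinate to the first. The shears increase it, $g_1$ doubles it, and $g_2$ maps it to $-1/\xi$. Let $j=\lceil\log_2(1/u_k)\rceil$. Consider the event that $\xi_{\tau_1}\ge1$ and that the next $j+1$ jumps other than shears are $g_1,\dots,g_1,g_2$. Its probability is
\[
\frac14\Big(\frac R{R+2}\Big)^j\frac1{R+2}\ge c\,u_k^\alpha.
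\]
On this event $\xi\ge2^j\ge1/u_k$ just before the jump $g_2$, and so $\xi\in[-u_k,0)$ just after it. By \eqref{cross}, $q(r_k)\ge c\,T_k^{-\alpha(p+1)}$, and \eqref{criterion} applies.

\emph{Proof of 2.} Let $R=1$ and $u_k=k/T_k$. Now
\[
n_kr_k=\frac{2kR_k}{T_k},\qquad n_k\varphi(r_k)=2kR_k\,\frac{\varphi(r_k)}{r_kT_k}.
\]
Again we can choose the $r_k$ inductively so that $u_k\le1$ and \eqref{choice} holds. The variable $\xi_{\tau_1}$ has a Cauchy distribution with centre $z_1$ and scale $(1-z_1^2)^{1/2}>0$. So \eqref{cross} with $\sigma=\tau_1$ gives $q(r_k)\ge c_z\,k/T_k$, where $c_z>0$ depends only on $z$. Thus \eqref{criterion} applies with $m=1$.
\end{proof}

\subsection{The sharp conditions}

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and let $\varphi:(0,\frac12]\to[0,\infty)$ be Borel. Let $\mathcal L_\varphi$ be the class of L\'evy processes in $\RR^{d\times d}$ with invertible $\Id+\Delta L_t$ that satisfy (FV), (M), (Z) and \eqref{phi}.
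\begin{enumerate}
\item The SLLN \eqref{SLLN} holds for all $L\in\mathcal L_\varphi$ and all $y,z\ne0$ if and only if
\[
\lim_{s\downarrow0}\frac{\varphi(s)}{s\log^p(1/s)}=\infty\qquad\text{for every }p>0.
\]
The same equivalence holds if \eqref{SLLN} is required only for the $d^2$ entries of $X$.
\item The SLLN \eqref{SLLN} holds for all $L\in\mathcal L_\varphi$, all $y\ne0$ and Lebesgue-almost all $z$ if and only if
\[
\liminf_{s\downarrow0}\frac{\varphi(s)}{s\log(1/s)}>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
As $\nu_L$ is finite away from zero, the condition in 1.\ together with \eqref{phi} gives $I_p<\infty$ for all $p$. Likewise, the condition in 2.\ gives $I_1<\infty$. Sufficiency therefore follows from Theorem~\ref{thm:positive}. If one of the conditions fails, the corresponding part of Theorem~\ref{thm:negative} provides a counterexample in $\mathcal L_\varphi$. In 1., it violates \eqref{SLLN} for every entry of the second column.
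\end{proof}

\begin{remark}
For $\varphi(s)=s\log^p(1/s)$ with $p\ge1$, Theorem~\ref{thm:negative} gives a process for which \eqref{SLLN} holds for almost every $z$ but fails for $z=e_2$. It also shows that the exponent $c$ in Theorem~\ref{thm:hit} cannot be chosen independently of $L$, even for fixed $d$ and $M(\Id+\Delta L_t)\le2$. Otherwise the proof of Theorem~\ref{thm:positive} would give \eqref{SLLN} for all $z$ as soon as $I_p<\infty$ for one fixed $p>1/c$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:sharp} characterises the conditions \eqref{phi} that work for the whole class. It is not a necessary and sufficient test for an individual process. Since (Z) implies (i-p), the necessity statements hold a fortiori under the assumption (i-p) of \cite{BM}. We do not know whether (i-p) is enough for Theorem~\ref{thm:hit}, and for sufficiency in part 1., when $d\ge3$.
\end{remark}

\end{document}
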